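# Kernel Vector Quantization as Balanced $k$-Medoids

Claude

*Autonomous unpublished manuscript*

**Abstract.** A known Quadratic Unconstrained Binary Optimization (QUBO) formulation of $k$-medoids selects prototypes that are both central and far apart. For one value of its weighting parameter, it coincides with minimizing the Maximum Mean Discrepancy (MMD). This identity leaves open whether the selected prototypes cluster the data well. We prove that they do. For the Euclidean distance and for the Laplacian kernel of any bandwidth, every minimizer is a constant-factor approximation to balanced $k$-medoids on every dataset in $\mathbb R^d$, with a constant that depends only on $d$. The result rests on a new geometric inequality: the cheapest matching between two point sets of equal size costs at most a constant times their unnormalized energy distance. We also show that the guarantee fails for other weightings and for the Gaussian kernel.

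## I. Introduction

Hard Vector Quantization (VQ) summarizes $n$ data points by $k$ of them. Distance-based methods such as $k$-medoids judge the summary by the cost of assigning points to prototypes. Density-based methods compare kernel density estimates and make no assignments.

This difference matters on quantum annealers and other Ising machines. A one-hot encoding of the assignments takes $nk$ binary variables. Bauckhage et al. [2] instead proposed the heuristic problem
$$
\min_{z\in\{0,1\}^n,\ \mathbf 1^\top z=k}\ -z^\top \mathbf Dz+\gamma(\mathbf D\mathbf 1)^\top z, \tag{1}
$$
where $\mathbf D$ is the distance matrix. Adding a sufficiently large penalty for the constraint turns (1) into a QUBO with only $n$ variables. Gerlach, Mücke and Bauckhage [1] showed that for $\gamma=2k/n$ and $D=1-K$, with $K$ a normalized kernel, this is the MMD-based QUBO of [3].

Their result identifies two quadratic objectives, neither of which is the $k$-medoids cost. In this paper, we connect both to that cost. Since the MMD gives all prototypes equal weight, the relevant problem is *balanced* $k$-medoids, in which each medoid serves $n/k$ points. Our contributions are as follows.

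- We prove that for all points $x_1,\dots,x_k,y_1,\dots,y_k\in\mathbb R^d$,
$$
\min_{\pi\in S_k}\sum_i|x_i-y_{\pi(i)}|\le C_d\sum_{i,j}\big(2|x_i-y_j|-|x_i-x_j|-|y_i-y_j|\big). \tag{2}
$$
No separation or regularity is assumed, and there is no logarithmic loss (Theorem 1).
- We deduce that every minimizer of (1) with $\gamma=2k/n$ is an $O_d(1)$-approximation to balanced $k$-medoids, for the Euclidean distance and for the Laplacian kernel (Theorem 2). Likewise, minimizers of the energy distance are constant-factor optimal equal-weight Wasserstein quantizers of every distribution with a finite first moment (Corollary 2).
- We show that the weighting and the balance constraint are necessary, and that the Gaussian kernel admits no such guarantee (Proposition 7).

Sec. II reviews related work and Sec. III collects the background. We prove (2) in Sec. IV and apply it in Sec. V. Sec. VI discusses the results and Sec. VII concludes.

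## II. Related Work

Problem (1) was introduced in [2], and the choice of its parameters was studied in [1], [4]. A QUBO for balanced clustering with explicit assignment variables appears in [5]. We know of no earlier approximation guarantee for (1) on arbitrary data in dimension $d\ge2$.

The correspondence between the energy distance [6] and the MMD is developed in [7]. Minimizers of the energy distance, also called support points, are known to be consistent [8], [9]. Colasanto et al. [10] determined the decay rate of the minimal energy for Ahlfors regular targets. Our upper bound on the minimal energy uses the same classical device as theirs, stratified sampling. Bounds on the Wasserstein distance in terms of the energy distance, such as those in [11], are of Hölder type, with exponents that deteriorate with the dimension. Linear comparisons with sliced distances lose factors that can grow with the number of atoms [12]. None of these results compares a minimizer with the best quantizer of the same instance.

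The closest predecessor of (2) is due to Alexander [13]. He bounded the energy of a signed atomic measure from below by its minimal separation times the sum of its squared weights. That bound does not see how far mass has to travel. Phillips [14] used minimum matchings for upper bounds on kernel discrepancy. Bourgain, Brezis and Mironescu [15] proved an inequality of a similar shape, in which the squared $H^{1/2}$ norm of a circle-valued map controls the cheapest matching of its singularities.

Our proof uses the traveling salesman theorem of Jones [16] and Okikiolu [17]. It also borrows the idea of stopping-time trees from David and Semmes [18], and Proposition 3 is modeled on the monotonicity formula of geometric measure theory [19].

## III. Background

We write $A\lesssim B$ if $A\le CB$ with $C$ depending only on $d$, and $A\lesssim_u B$ if $C$ may also depend on $u$. Balls are closed, $\rho(g)=\int g\,d\rho$, and $|\Gamma|$ is the length of a set $\Gamma$. For a unit vector $\tau$, the distance from $z$ to the line $\mathbb R\tau$ is $|z\wedge\tau|$.

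### A. Balanced $k$-Medoids

We call the metrics $D(x,y)=|x-y|$ and $D(x,y)=1-e^{-|x-y|/\sigma}$, $\sigma>0$, *admissible*. For a signed measure $\rho$ of total mass zero, the transport norm is
$$
M_D(\rho)=\sup\{\rho(f):\ |f(x)-f(y)|\le D(x,y)\text{ for all }x,y\}.
$$
An *integer measure* is a finite sum $\nu=\sum_i(\delta_{x_i}-\delta_{y_i})$. By Kantorovich duality and Birkhoff's theorem, $M_D(\nu)$ is the cost of the cheapest matching of the $x_i$ to the $y_i$.

Let $x^1,\dots,x^n\in\mathbb R^d$ be the data, with repetitions allowed, and assume that $q=n/k$ is an integer. For a selection $\mathcal W$ of $k$ data points with distinct indices, put
$$
\rho_{\mathcal W}=\sum_{w\in\mathcal W}\delta_w-\frac1q\sum_{i=1}^n\delta_{x^i}.
$$
The cheapest assignment that gives each medoid exactly $q$ points has cost $\operatorname{cost}(\mathcal W)=qM_D(\rho_{\mathcal W})$. We write $\mathrm{OPT}=\min_{\mathcal W}\operatorname{cost}(\mathcal W)$.

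### B. Energy and MMD

The energy of $\rho$ is the nonnegative quadratic form $E_D(\rho)=-\iint D\,d\rho\,d\rho$. Expanding it shows that, for $\gamma=2k/n$, the objective of (1) is $E_D(\rho_{\mathcal W})$ plus a constant. For $D=1-K$, this energy is $k^2$ times the squared MMD.

We drop the subscript $D$ in the Euclidean case. We use the standard Fourier representations (see, e.g., [6], [10])
$$
E(\rho)=c_d\int\frac{|\hat\rho(\xi)|^2}{|\xi|^{d+1}}\,d\xi,\qquad
\|\rho\|^2:=\iint e^{-|x-y|}d\rho\,d\rho\asymp\int\frac{|\hat\rho(\xi)|^2}{(1+|\xi|)^{d+1}}\,d\xi. \tag{3}
$$
The second does not require total mass zero.

### C. The Traveling Salesman Theorem

Rescale the half-open dyadic grid so that its cubes of level $j$, forming the family $\mathcal Q_j$, have *diameter* $\ell_j=2^{-j}$. A cube $Q$ has center $z_Q$ and diameter $\ell(Q)$. For a bounded set $Y$, let $\beta_Y(Q)\ell(Q)$ be the least $t\geq 0$ such that $Y\cap3Q$ lies within distance $t$ of a line.

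Jones [16] proved that $Y$ lies in a compact connected set of length
$$
\lesssim\operatorname{diam}Y+\sum_Q\beta_Y(Q)^2\ell(Q).
$$
Conversely, every compact connected set $\Gamma$ satisfies $\sum_Q\beta_\Gamma(Q)^2\ell(Q)\lesssim|\Gamma|$. This is due to Jones in the plane and to Okikiolu [17] in every dimension.

## IV. Relationship between Matching and Energy

Fix an integer measure $\nu\ne0$ and write $M=M(\nu)$ and $E=E(\nu)$. Choose a 1-Lipschitz function $f$ with $\nu(f)=M$.

Orient the segments of an optimal matching from their negative to their positive ends. Let $T$ be the vector measure given by the unit tangent times length on these segments. Then $\int\nabla g\cdot dT=\nu(g)$ for smooth $g$. Since $f$ grows at unit speed along each segment, overlapping segments have the same orientation. Hence $\mu=|T|$ has mass $M$.

Fix a finest level $J$ so large that
$$
\mu(B(x,\ell_J))\ge\ell_J\qquad\text{for all }x\in\operatorname{supp}\mu. \tag{4}
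$$
This is where integrality enters. All levels below are at most $J$, and no constant depends on $J$.

We will estimate $\nu(f)$ scale by scale. The places where $T$ carries a substantial net flux lie along curves of controlled length. On these curves $f$ is nearly affine in a square-summable sense, so their contribution can be compared with the energy. The remaining contribution is bounded by the mass that crosses the flux threshold, and a suitable threshold makes this mass small.

### A. Local Energies and Coarse Flows

For $Q\in\mathcal Q_j$, let $a_Q$ be the supremum of $|\nu(\psi)|$ over smooth $\psi$ supported in $B(z_Q,2\ell_j)$ with $|\nabla^m\psi|\le\ell_j^{-m}$ for $0\le m\le d+1$.

**Proposition 1.** $\sum_Qa_Q^2\,\ell(Q)\lesssim E$.

*Proof.* Choose such a function $\psi_Q$ for each $Q\in\mathcal Q_j$. Put $g=\sum_Q\nu(\psi_Q)\psi_Q$ and $S=\nu(g)=\sum_Q\nu(\psi_Q)^2$. Bounded overlap gives $\int|\hat g|^2(1+\ell_j|\xi|)^{2d+2}d\xi\lesssim\ell_j^dS$. By Cauchy–Schwarz,
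$$
S\lesssim\ell_j^d\int|\hat\nu|^2(1+\ell_j|\xi|)^{-2d-2}d\xi.
$$
Now use $\sum_j\ell_j^{d+1}(1+\ell_j|\xi|)^{-2d-2}\lesssim|\xi|^{-d-1}$ and (3). ∎

The next construction gradually removes the parts of $T$ that cancel at small scales.

**Proposition 2.** There are vector measures $T_j=\tau_j\mu_j$, $j\le J$, with $|\tau_j|=1$, $T_J=T$ and $\frac34\mu_j\le\mu_{j-1}\le\mu_j$, such that the following holds. Put
$$
b_j=\mu_j-\mu_{j-1},\qquad\bar b_j=\sum_{i=j}^J2^{j-i}b_i,\qquad F_j(x,A)=\frac{\mu_j(B(x,A\ell_j))}{\ell_j}.
$$

(a) We have $\sum_j\bar b_j(\mathbb R^d)\le2M$, $\ \bar b_j\le3\mu_j$, and $|\tau_j-\tau_{j-1}|^2\mu_j\lesssim b_j$.

(b) As measures in $x$,
$$
\Big(\frac1{\ell_j}\int_{B(x,2\ell_j)}|\tau_j(x)-\tau_j(y)|^2d\mu_j(y)\Big)d\mu_j(x)\lesssim F_j(x,4)\,db_j(x).
$$

(c) If $\psi$ is a Lipschitz vector field and $S$ contains the closed $\ell_j$-neighborhood of its support, then
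$$
\Big|\int\psi\cdot d(T-T_j)\Big|\lesssim\ell_j\operatorname{Lip}(\psi)\sqrt{\mu_j(S)\,\bar b_j(S)}.
$$

*Proof.* Given $T_j$, define the symmetric measure
$$
\Pi_j(dx,dy)=\frac{\mathbf 1[|x-y|\le2\ell_j]\,\mu_j(dx)\mu_j(dy)}{\max\{\mu_j(B(x,2\ell_j)),\,\mu_j(B(y,2\ell_j))\}}=\mu_j(dx)P(x,dy).
$$
Each $P(x,\cdot)$ has mass at most one. Set $T_{j-1}=w\mu_j$, where
$$
w(x)=\tau_j(x)+\frac18\int(\tau_j(y)-\tau_j(x))P(x,dy).
$$
This is the mean of a random unit vector that equals $\tau_j(x)$ with probability at least $7/8$. Thus $\frac34\le|w|\le1$. Computing the variance from two independent copies gives
$$
2(1-|w(x)|)\ge1-|w(x)|^2\ge\frac7{64}\int|\tau_j(x)-\tau_j(y)|^2P(x,dy).
$$
Since $b_j=(1-|w|)\mu_j$, this proves (b). Together with $|\tau_j-\tau_{j-1}|\le2|\tau_j-w|$, it also proves the last claim of (a). The other two claims follow from $\sum_jb_j\le\mu$ and $b_i\le(4/3)^{i-j}\mu_j$ for $i\ge j$.

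For $i>j$, symmetry gives
$$
\int\psi\cdot d(T_i-T_{i-1})=\frac1{16}\iint(\psi(x)-\psi(y))\cdot(\tau_i(x)-\tau_i(y))\,d\Pi_i.
$$
Only pairs in $S\times S$ contribute. By Cauchy–Schwarz, the absolute value is
$$
\lesssim\ell_i\operatorname{Lip}(\psi)\sqrt{\mu_i(S)b_i(S)}\le\ell_j\operatorname{Lip}(\psi)\,(2/3)^{(i-j)/2}\sqrt{\mu_j(S)\,2^{j-i}b_i(S)}.
$$
Summing over $i$ proves (c). ∎

We will repeatedly use that, for $p\ge0$,
$$
\mu_j/\ell_j\le\mu_{j+p}/\ell_{j+p}\le3^p\mu_j/\ell_j. \tag{5}
$$

### B. A Monotonicity Estimate

Take a smooth radial function on $\mathbb R^{d+4}$ that is positive in the open unit ball and zero outside. Write its self-convolution as $H(|z|^2)$, and let $\kappa$ be its marginal on $\mathbb R^d$. Integrating out four coordinates gives
$$
(\kappa*\kappa)(z)=h(|z|^2),\qquad h(s)=\pi^2\int_s^\infty(t-s)H(t)\,dt.
$$
Hence $-h'$ and $h''$ are positive on $[0,4)$ and zero beyond. Put $\eta(z)=-2h'(|z|^2)$, and normalize so that $\eta(0)=1$.

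Let $\eta_j(z)=\eta(z/\ell_j)/\ell_j$, and define the *flux* $\theta_j=\eta_j*\mu_j$. With $c_0=\min_{|z|\le1}\eta(z)>0$,
$$
c_0F_j(x,1)\le\theta_j(x)\le F_j(x,2).
$$

For $v>0$, call $x$ *$v$-low at level $j$* if there is $i\le j$ such that
$$
F_i(x,10)\le v\qquad\text{and}\qquad\theta_l(x)\le4v\quad\text{for }i\le l\le j.
$$
Let $L_j$ be the set of these points. In particular, $F_j(x,10)\le v$ implies $x\in L_j$, and $\theta_j(x)>4v$ implies $x\notin L_j$. All points are low when $j$ is sufficiently negative.

A *$v$-spell* of $x$ is a maximal interval of levels at which $x$ is $v$-low. Define
$$
Z(v)=\sum_{j\le J}\mu_j\{x:\ j\text{ is the last level of a $v$-spell of }x\}
$$
and $N(v)=\sum_{j<J}N_j$, where
$$
N_j=\frac1{\ell_j}\int_{L_j}\int_{B(x,\ell_j)}\Big(|\tau_j(x)-\tau_j(y)|^2+\frac{|(x-y)\wedge\tau_j(x)|^2}{\ell_j^2}\Big)d\mu_j(y)\,d\mu_j(x).
$$

Since $d\mu_j/d\mu$ increases with $j$, we have the following *counting rule* for Borel sets $S_j$. Suppose that, for each $x$, every level $j$ with $x\in S_j$ can be assigned to a $v$-spell of $x$ that ends at or after $j$, with at most $p$ levels per spell. Then $\sum_j\mu_j(S_j)\le pZ(v)$.

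**Proposition 3.** There are numbers $\Delta(v)\ge0$ with $\Delta(v)\lesssim vM$ and $\sum_{v\in2^{\mathbb Z}}\Delta(v)/v\lesssim M$ such that
$$
vZ(v)+N(v)\lesssim E+\Delta(v)+vM\,\mathbf 1[4v\ge c_0].
$$
In particular, $Z(v)\lesssim M+E/v$ and $N(v)\lesssim vM+E$.

*Proof.* Every $x\in L_j$ satisfies $F_j(x,10)\le C_*v$ for some $C_*=C_*(d)$. Indeed, let $i$ be as in the definition. If $j-i<4$, apply (5) to $F_i(x,10)$. Otherwise, $F_j(x,10)\le3^4\theta_{j-4}(x)/c_0$.

Consequently, $F_j(x,4)\le C_*v$ within distance $3\ell_j$ of any point of $L_j$. Put $\Delta(v)=\sum_j\Delta_j$, where
$$
\Delta_j=\int F_j(x,4)\,\mathbf 1[F_j(x,4)\le C_*v]\,d\bar b_j(x).
$$
Both bounds on $\Delta$ follow from Proposition 2(a), the second by summing a geometric series in $v$.

*One level.* Fix $j<J$ and $r\in[\ell_{j+1},\ell_j]$. For a vector measure $V$, let
$$
A_V(w)=\int\nabla_x\big[\kappa((x-w)/r)\big]\cdot dV(x).
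$$
Then
$$
r^{1-d}\int A_VA_{V'}\,dw=-\frac1r\iint dV(x)\cdot\nabla^2(\kappa*\kappa)\Big(\frac{x-y}r\Big)dV'(y). \tag{6}
$$
We take $V=\mathbf 1_{L_j}T_j$ and $V'=T_j-V/4$, and integrate (6) against $dr/r$.

On the left, $A_VA_{V'}\le A_{T_j}^2$, and $A_V(w)=0$ unless $B(w,r)$ meets $L_j$. For such a point $w\in Q\in\mathcal Q_j$, we have $|A_T(w)|\lesssim a_Q$. Proposition 2(c) therefore gives
$$
A_{T_j}(w)^2\lesssim a_Q^2+\frac1{\ell_j}\int_{B(w,2\ell_j)}F_j(x,4)\,d\bar b_j(x).
$$
So the left side is at most $C\big(\ell_j\sum_{Q\in\mathcal Q_j}a_Q^2+\Delta_j\big)$.

On the right, unit vectors $\tau,\tau'$ satisfy $2(z\cdot\tau)(z\cdot\tau')\le2|z|^2-|z\wedge\tau|^2$. Hence
$$
\begin{aligned}
-\tau\cdot\nabla^2(\kappa*\kappa)(z)\,\tau'&=\eta\,\tau\cdot\tau'-4h''\,(z\cdot\tau)(z\cdot\tau')\\
&\ge(\eta+z\cdot\nabla\eta)+2h''\,|z\wedge\tau|^2-\tfrac12\eta\,|\tau-\tau'|^2.
\end{aligned}
$$
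This is integrated against $\mu_j\otimes\mu_j$ with the nonnegative weight $\mathbf 1_{L_j}(x)(1-\mathbf 1_{L_j}(y)/4)$. The symmetrization of this weight is
$$
\omega_j(x,y)=\tfrac12\mathbf 1_{L_j}(x)+\tfrac12\mathbf 1_{L_j}(y)-\tfrac14\mathbf 1_{L_j}(x)\mathbf 1_{L_j}(y).
$$

Since $r^{-1}(\eta+z\cdot\nabla\eta)(\cdot/r)=-r\partial_r[\eta(\cdot/r)/r]$, the first term integrates in $r$ to $\eta_{j+1}-\eta_j$. The second term dominates a constant times the wedge part of $N_j$. By Proposition 2(b), the third term and the remaining part of $N_j$ are $O(\Delta_j)$. Thus
$$
\iint\omega_j\,(\eta_{j+1}-\eta_j)(x-y)\,d\mu_j\,d\mu_j+cN_j\le C\Big(\ell_j\sum_{Q\in\mathcal Q_j}a_Q^2+\Delta_j\Big). \tag{7}
$$

*Summation.* Sum the first term of (7) by parts over $j<J$. The boundary term at $-\infty$ vanishes and the one at $J$ is nonnegative. So the sum is at least
$$
\sum_{j\le J}\Big(\iint\omega_{j-1}\eta_j\,d\mu_{j-1}d\mu_{j-1}-\iint\omega_j\eta_j\,d\mu_jd\mu_j\Big).
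$$
Replacing $\mu_{j-1}$ by $\mu_j$ in the first integral changes it by at most $2\iint\omega_{j-1}\eta_j\,db_j\,d\mu_j\lesssim\Delta_{j-1}$.

Switching one of the two indicators in $\omega_j$ changes its value by an amount between $\frac14$ and $\frac12$. Therefore
$$
\iint(\omega_{j-1}-\omega_j)\eta_j\,d\mu_jd\mu_j\ge\frac12\int_{L_{j-1}\setminus L_j}\theta_j\,d\mu_j-\int_{L_j\setminus L_{j-1}}\theta_j\,d\mu_j.
$$
We have $\theta_j>4v$ on the first set and $\theta_j\le v$ on the second.

Let $X=\sum_j\mu_j(L_{j-1}\setminus L_j)$. Each entry into the low state is followed by an exit or lasts until level $J$. So both $\sum_j\mu_j(L_j\setminus L_{j-1})$ and $Z(v)$ are at most $X+\mu(L_J)$. Together with Proposition 1, this gives
$$
vX+cN(v)\le C(E+\Delta(v))+v\mu(L_J).
$$
Finally, (4) gives $\theta_J\ge c_0$ on $\operatorname{supp}\mu$. Hence $\mu(L_J)=0$ if $4v<c_0$. ∎

### C. Trees and Curves

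Let $u$ be a power of two. Call $Q\in\mathcal Q_j$ *heavy* if $\mu_j(Q)>4u\ell_j/c_0$. No point of a heavy cube is $u$-low at level $j$.

By (5), there is a power of two $K_1=K_1(d)$ such that, whenever $F_j(z,11)>K_1u$, the ball $B(z,11\ell_j)$ meets a heavy cube of level $j-1$. From now on we assume $u\le u_0(d)$, where $u_0$ is so small that $4K_1u<c_0$ and that, by (4), every point of $\operatorname{supp}\mu$ is within $\ell_J$ of a heavy cube of level $J$.

Define a finite family $\Omega$ from coarse to fine levels. A cube $Q\in\mathcal Q_j$ belongs to $\Omega$ if it is heavy, or if its parent belongs to $\Omega$ and $F_j(z_Q,11)>u$. In either case $F_j(z_Q,11)>u$.

The parent relation splits $\Omega$ into trees, whose roots are heavy. Call a root $Q\in\mathcal Q_j$ *exposed* if $F_j(z_Q,11)\le K_1u$.

**Proposition 4.** We have
$$
u\sum_{\text{roots}}\ell(Q)\le Z(u)+M,\qquad u\sum_{\text{exposed roots}}\ell(Q)\le Z(u)+Z(K_1u).
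$$

*Proof.* A root of level $j$ satisfies $u\ell_j\le\mu_j(Q)$. Suppose that $x$ lies in roots of levels $j<j'$. The first cube outside $\Omega$ that contains $x$ after level $j$ has some level $t<j'$, and $F_t(x,10)\le u$. So a $u$-spell of $x$ lies strictly between $j$ and $j'$.

By the counting rule, $Z(u)$ pays for all roots containing $x$ except the last. The last ones contribute at most $M$. The same argument applies to the exposed roots. At the level of its last exposed root, $x$ is $K_1u$-low, so these contribute at most $Z(K_1u)$. ∎

**Proposition 5.** For each tree $\mathcal T$ there is a compact connected set $\Gamma_{\mathcal T}$, of diameter at least twice that of the root, such that $\operatorname{dist}(z_Q,\Gamma_{\mathcal T})\lesssim\ell(Q)$ for all $Q\in\mathcal T$, and
$$
\sum_{\mathcal T}|\Gamma_{\mathcal T}|\lesssim_uM+E.
$$

*Proof.* Independently for each $Q\in\Omega\cap\mathcal Q_j$, draw $x_Q$ from the normalized restriction of $\mu_j$ to $B(z_Q,12\ell_j)$, and put $\tau_Q=\tau_j(x_Q)$.

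Call distinct cubes $Q,Q'\in\Omega$ *neighbors* if their levels differ by at most one and $|z_Q-z_{Q'}|\le30\max\{\ell(Q),\ell(Q')\}$. Put
$$
\varepsilon(Q,Q')=|\tau_Q-\tau_{Q'}|+\frac{|(x_Q-x_{Q'})\wedge\tau_Q|}{\ell(Q)}\lesssim1,
$$
and let $\varepsilon_Q$ be the sum of $\varepsilon(Q,Q')$ over the $O(1)$ neighbors of $Q$. We first show that
$$
\mathbb E\sum_{Q\in\Omega}\varepsilon_Q^2\,\ell(Q)\lesssim_uM+E. \tag{8}
$$
Let $m_Q=F_j(z_Q,12)$ and $V_Q=F_j(z_Q,2^{12})$. With $K_2=4\cdot3^{20}/c_0$, call $Q$ *thick* if $V_Q\le K_2u(m_Q/u)^{3/2}$, and *thin* otherwise.

*Thick neighbors.* Let $Q\in\mathcal Q_j$ and $Q'$ be thick neighbors. Let $v$ be the power of two with $v/2<\min\{V_Q,V_{Q'}\}\le v$. Then $v>u$ and $m_Q,m_{Q'}\gtrsim_uv^{2/3}$.

Put $i=j-7$. We have $|x_Q-x_{Q'}|\le\ell_i$, and $B(x_Q,10\ell_i)$ lies in both of the balls that define $V_Q$ and $V_{Q'}$. Hence $x_Q$ is $v$-low at level $i$.

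Replace $\tau_Q$ and $\tau_{Q'}$ by $\tau_i(x_Q)$ and $\tau_i(x_{Q'})$, and bound the change by Proposition 2(a). Using (5), we obtain
$$
\ell_j\,\mathbb E\,\varepsilon(Q,Q')^2\lesssim_uv^{-4/3}N_Q(v)+\bar b_i(B(z_Q,\ell_i)),
$$
where $N_Q(v)$ is the part of $N(v)$ with level $i$ and $x\in B(z_Q,12\ell_j)$. By bounded overlap and Proposition 3, all thick pairs together contribute
$$
\lesssim_uM+\sum_{v\in2^{\mathbb Z},\,v>u}v^{-4/3}(vM+E)\lesssim_uM+E.
$$

*Thin cubes.* To finish the proof of (8), it suffices to bound $\sum\ell(Q)$ over the thin cubes. For a thin $Q\in\mathcal Q_j$, let $s\ge0$ be the largest integer with $F_j(z_Q,12-2^{-s})\ge9^su$. Let $G_Q=B(z_Q,(12-2^{-s})\ell_j)$ and $t=j+s+5$.

If $t\le J$, then by (5) every $x\in G_Q$ satisfies
$$
F_t(x,10)\le3^{s+5}9^{s+1}u=:v_s,\qquad\theta_{j-13}(x)\ge c_03^{-13}V_Q>4v_s.
$$
The first bound uses the maximality of $s$. The second uses thinness and $m_Q\ge9^su$.

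So the $v_s$-spell of $x$ that contains $t$ begins in $(j-13,t]$. For fixed $s$, a given spell arises in this way from at most $s+18$ levels $j$. Moreover, there are only $s+5$ levels $j$ with $t>J$, and the balls $G_Q$ of one level have bounded overlap. The counting rule gives
$$
9^su\sum_{Q\text{ thin with index }s}\ell(Q)\lesssim(s+18)(Z(v_s)+M)\lesssim(s+18)(M+E/u).
$$
Summing over $s$ proves (8). Fix an outcome for which the sum in (8) is at most its expectation.

*The curves.* Let $\mathcal T$ have its root at level $j_0$. Go through its cubes from fine to coarse, and select $x_Q$ unless a point selected earlier lies within distance $\ell(Q)$. The selected set $Y$ comes within $13\ell(Q)$ of every $z_Q$, and $\operatorname{diam}Y\lesssim\ell_{j_0}$. Two selected points $x_Q,x_{Q'}$ are more than $\max\{\ell(Q),\ell(Q')\}$ apart.

Dyadic cubes $R$ of level at most $j_0$ contribute $O(\ell_{j_0})$ to $\sum_R\beta_Y(R)^2\ell(R)$, because $\beta_Y(R)\le\operatorname{diam}Y/\ell(R)$.

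Now let $R$ have level $j+1>j_0$, and suppose that $3R$ contains at least two points of $Y$. By separation, each of these points $x_Q$ comes from a cube of level at least $j$. The ancestors of these cubes at level $j$ are pairwise equal or neighbors. Fix one such ancestor $P$. For $l\ge j$, let $\hat\varepsilon_l$ be the largest $\varepsilon_{Q'}$ among the cubes $Q'\in\mathcal T\cap\mathcal Q_l$ contained in these ancestors, or zero if there is none.

Follow the chain from $P$ to the ancestor of $Q$, and then down to $Q$. At level $l$, the direction differs from $\tau_P$ by $O(\hat\varepsilon_j+\dots+\hat\varepsilon_l)$, and the step between representatives has length $O(\ell_l)$. Hence
$$
|(x_Q-x_P)\wedge\tau_P|\lesssim\sum_{l\ge j}\ell_l(\hat\varepsilon_j+\dots+\hat\varepsilon_l)\lesssim\sum_{l\ge j}\ell_l\hat\varepsilon_l.
$$
By Cauchy–Schwarz,
$$
\beta_Y(R)^2\ell(R)\lesssim\sum_{l\ge j}2^{-(l-j)/2}\,\hat\varepsilon_l^2\,\ell_l.
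$$
Each cube of $\mathcal T$ is involved for $O(1)$ cubes $R$ per level. Jones's theorem therefore gives a compact connected set containing $Y$ of length $\lesssim\ell_{j_0}+\sum_{Q\in\mathcal T}\varepsilon_Q^2\ell(Q)$. Attach a segment of length $2\ell_{j_0}$, and sum over the trees using (8) and Proposition 4. ∎

### D. Approximating the Dual Function

Let $\Omega_j$ be the union of the cubes in $\Omega\cap\mathcal Q_j$, and put $\lambda_j(x)=\operatorname{dist}(x,\Omega_j)/\ell_j$. Call $Q\in\mathcal Q_j$ *active* if $\lambda_j(z_Q)\le30$.

For each level, fix a smooth partition of unity $(\varphi_Q)_{Q\in\mathcal Q_j}$ with $\operatorname{supp}\varphi_Q\subset B(z_Q,\ell_j)$ and $|\nabla^m\varphi_Q|\lesssim\ell_j^{-m}$ for $m\le d+1$.

**Proposition 6.** There are smooth functions $g_j$ and numbers $\alpha_Q$ with the following properties.

(a) $|g_j-f|\lesssim\ell_j$, $\ |\nabla g_j|\lesssim1$ and $|\nabla^2g_j|\lesssim1/\ell_j$.

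(b) For every active $Q\in\mathcal Q_j$ with $j<J$, we have $|\nu(\varphi_Q(g_{j+1}-g_j))|\lesssim\alpha_Qa_Q\ell_j$.

(c) Summing over these cubes, $\sum_Q\alpha_Q^2\,\ell(Q)\lesssim_uM+E$.

The constants in (a) and (b) do not depend on $u$.

*Proof.* Call a cube $P$ *attached* to a tree $\mathcal T$ if, for some $j$, it has level $j$ or $j+1$ and $z_P$ is within $32\ell_j$ of a cube of $\mathcal T\cap\mathcal Q_j$. Link two trees if some cube is attached to both. The distance between their curves is then at most a constant times the smaller root diameter.

Join the curves by segments along a spanning forest of the link graph. This adds length $\lesssim\sum_{\text{roots}}\ell(Q)$. We obtain one compact connected set $\Gamma$ for each component of the graph, with total length $\lesssim_uM+E$. Each attached cube belongs to exactly one component.

For an attached cube $P$, choose points $p,p'$ in its set $\Gamma$ with $|p-z_P|\lesssim\ell(P)$ and $|p'-p|=\ell(P)$. This is possible because $\Gamma$ is connected and has diameter at least $2\ell(P)$. Define the 1-Lipschitz affine function
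$$
f_P(x)=f(p)+(f(p')-f(p))\frac{(x-p)\cdot(p'-p)}{|p'-p|^2}. \tag{9}
$$
For all other cubes, let $f_P$ be the constant $f(z_P)$. Put $g_j=\sum_{P\in\mathcal Q_j}\varphi_Pf_P$. Since $|f_P-f|\lesssim\ell(P)$ on $\operatorname{supp}\varphi_P$, (a) follows.

Let $Q\in\mathcal Q_j$ be active. All cubes $P$ of level $j$ or $j+1$ for which $\operatorname{supp}\varphi_P$ meets $B(z_Q,\ell_j)$ are attached to a common tree, so they use the same set $\Gamma$. Its lift
$$
\tilde\Gamma=\{(x,f(x)):x\in\Gamma\}\subset\mathbb R^{d+1}
$$
is compact and connected, with length at most $\sqrt2|\Gamma|$. The lifts of all points $p,p'$ used by these cubes lie in $3R$, for a dyadic cube $R\ni(z_Q,f(z_Q))$ with $\ell(R)\asymp\ell_j$. Put $\alpha_Q=\beta_{\tilde\Gamma}(R)$. Each $R$ is used $O(1)$ times, so Okikiolu's theorem gives (c).

We claim that $|f_P-f_Q|\lesssim\alpha_Q\ell_j$ on $B(z_Q,\ell_j)$ for these cubes $P$. This is immediate unless $\alpha_Q$ is small. In that case, project the lifted points onto the line that defines $\alpha_Q$. This changes each function (9) by $O(\alpha_Q\ell_j)$ on the ball. After the projection, (9) depends only on the line, which proves the claim.

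The differences $f_P-f_Q$ are affine, so their gradients are $O(\alpha_Q)$. From
$$
g_{j+1}-g_j=\sum_{P\in\mathcal Q_{j+1}}\varphi_P(f_P-f_Q)-\sum_{P\in\mathcal Q_j}\varphi_P(f_P-f_Q)
$$
we get $|\nabla^m(g_{j+1}-g_j)|\lesssim\alpha_Q\ell_j^{1-m}$ on the ball for $m\le d+1$. This proves (b). ∎

### E. The Matching Inequality

**Theorem 1.** Every integer measure $\nu$ on $\mathbb R^d$ satisfies $M(\nu)\le C_dE(\nu)$. Equivalently, (2) holds.

*Proof.* Let $\chi_j$ be the sum of $\varphi_Q$ over the active cubes of level $j$. Then $\chi_j=1$ where $\lambda_j\le29$, and $\chi_j=0$ where $\lambda_j>31$. In particular, $\chi_J=1$ on $\operatorname{supp}\mu$, and $\chi_j=0$ for all sufficiently negative $j$. Telescoping $\int\chi_j\nabla g_j\cdot dT$ gives
$$
\nu(g_J)=\sum_{j<J}\nu\big(\chi_j(g_{j+1}-g_j)\big)+\sum_{j<J}\int\psi_j\cdot dT, \tag{10}
$$
where
$$
\psi_j=(\chi_{j+1}-\chi_j)\nabla g_{j+1}-(g_{j+1}-g_j)\nabla\chi_j.
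$$
By Propositions 1 and 6 and Cauchy–Schwarz, the first sum in (10) is $\lesssim_u\sqrt{(M+E)E}$.

For the second sum, Proposition 6(a) gives $|\psi_j|+\ell_j\operatorname{Lip}(\psi_j)\lesssim1$. The closed $\ell_j$-neighborhood of $\operatorname{supp}\psi_j$ lies in
$$
S_j=\big\{\min(\lambda_j,\lambda_{j+1})\le33,\ \max(\lambda_j,\lambda_{j+1})\ge27\big\}.
$$
By Proposition 2(a) and (c), $|\int\psi_j\cdot dT|\lesssim\mu_j(S_j)$.

To sum these masses, fix $x\in\operatorname{supp}\mu$. Call a level $m$ *marked* if $x$ is within $34\ell_m$ of an exposed root of level $m$. By the choice of $K_1$, every point of $\Omega_m$ outside the exposed roots of that level is within $12\ell_m$ of $\Omega_{m-1}$. So at an unmarked level,
$$
\lambda_m(x)\ge\min\{2\lambda_{m-1}(x)-12,\ 34\}.
$$

Suppose that $x\in S_j$, and pick $i\in\{j,j+1\}$ with $\lambda_i(x)\ge27$. Since $\lambda_J(x)\le1$, there is a first marked level $m>i$. We have $\lambda_l(x)\ge34$ for $i<l<m$, and $x\notin\Omega_{m-1}$. Assign $j$ to $m$. If $j$ is the smallest level assigned to $m$, then any other one equals $j+1$ or $m-1$.

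Cubes outside $\Omega$ are not heavy. Using (5) and Proposition 4, we conclude that
$$
\begin{aligned}
\sum_{j<J}\mu_j(S_j)&\le3\sum_m\ \sum_{\text{exposed roots }Q\in\mathcal Q_m}\mu_m\big(B(z_Q,35\ell_m)\setminus\Omega_{m-1}\big)\\
&\lesssim u\sum_{\text{exposed roots}}\ell(Q)\le Z(u)+Z(K_1u).
\end{aligned}
$$

Since $4K_1u<c_0$, Proposition 3 and (10) now give
$$
\nu(g_J)\le C_u\sqrt{(M+E)E}+C\Big(\frac Eu+\frac{\Delta(u)}u+\frac{\Delta(K_1u)}{K_1u}\Big),
$$
where $C$ does not depend on $u$. Among the $p$ largest powers of two below $u_0$, there is one for which the two terms involving $\Delta$ are $O(M/p)$. Choose $p=p(d)$ so that they contribute at most $M/2$.

Then $u$ lies in a finite set that depends only on $d$, and so
$$
\nu(g_J)\le C'\sqrt{(M+E)E}+M/2
$$
with $C'=C'(d)$. As $J\to\infty$, Proposition 6(a) gives $\nu(g_J)\to\nu(f)=M$. Hence $M\lesssim E$. ∎

**Corollary 1.** After enlarging $C_d$, we have $M_D(\nu)\le C_dE_D(\nu)$ for every admissible $D$ and every integer measure $\nu$.

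*Proof.* By scaling, it remains to treat the Laplacian kernel with $\sigma=1$, for which $E_D(\nu)=\|\nu\|^2$.

Let $\rho$ be supported in a unit cube with center $c$. Testing against a smooth cutoff and using (3) gives $|\rho(\mathbb R^d)|\lesssim\|\rho\|$. If $\rho$ has mass zero, testing against the cutoff times $e^{-i\xi\cdot(x-c)}-1$ gives $|\hat\rho(\xi)|\lesssim|\xi|\,\|\rho\|$ for $|\xi|\le1$. In that case (3) yields $E(\rho)\lesssim\|\rho\|^2$.

Partition $\mathbb R^d$ by a uniformly rotated and shifted grid of unit cubes $R$. The measures $\nu_R=\nu|_R-\nu(R)\delta_{z_R}$ are integer measures. Since $D\le\min\{1,|x-y|\}$ and $|\nu(R)|\le\nu(R)^2$, Theorem 1 gives
$$
M_D(\nu)\le\sum_R\big(M(\nu_R)+|\nu(R)|\big)\lesssim\sum_R\|\nu|_R\|^2.
$$
The expectation of the last sum is $\iint e^{-|x-y|}p(x-y)\,d\nu\,d\nu$, where $p(x-y)$ is the probability that $x$ and $y$ share a cube.

The function $\hat p$ is the spherical average of $\prod_i(\sin(\xi_i/2)/(\xi_i/2))^2$. On the part of a sphere where $|\xi_i|$ is largest, bound the $i$th factor by $4d/|\xi|^2$ and integrate out the other coordinates. This gives $\hat p(\xi)\lesssim(1+|\xi|)^{-d-1}$. That bound is preserved under convolution, so it also holds for the Fourier transform of $e^{-|z|}p(z)$. By (3), the expectation is $\lesssim\|\nu\|^2$. ∎

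## V. Relationship between the QUBO and $k$-Medoids

Applying Corollary 1 directly to $q\rho_{\mathcal W}$ would lose a factor $q$. We instead apply it to the difference between $\mathcal W$ and a random set of prototypes.

**Theorem 2.** Let $D$ be admissible, and let $k$ divide $n$. For every dataset of $n$ points in $\mathbb R^d$ and every selection $\mathcal W$,
$$
\operatorname{cost}(\mathcal W)\le(2+2C_d)\,\mathrm{OPT}+C_d\,q\,E_D(\rho_{\mathcal W}).
$$
Moreover, $q\min_{\mathcal W}E_D(\rho_{\mathcal W})\le2\,\mathrm{OPT}$. In particular, every minimizer of (1) with $\gamma=2k/n$ satisfies
$$
\operatorname{cost}(\mathcal W)\le(2+4C_d)\,\mathrm{OPT}.
$$

*Proof.* Take an optimal balanced clustering, with medoids $\mathcal W^*=\{w_1^*,\dots,w_k^*\}$. Independently draw a uniform point $Y_c$ from each cluster $c$. The clusters are disjoint, so $\mathcal Y=\{Y_1,\dots,Y_k\}$ is a feasible selection. We have $\mathbb E\rho_{\mathcal Y}=0$ and
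$$
\mathbb EM_D(\rho_{\mathcal Y}-\rho_{\mathcal W^*})\le\sum_c\mathbb ED(Y_c,w_c^*)=\mathrm{OPT}/q.
$$
Let $Y_c'$ be an independent copy of $Y_c$. The cross terms between different clusters have mean zero, so
$$
\mathbb EE_D(\rho_{\mathcal Y})=\sum_c\mathbb ED(Y_c,Y_c')\le2\,\mathrm{OPT}/q.
$$
This proves the bound on the minimal energy.

The difference $\rho_{\mathcal W}-\rho_{\mathcal Y}$ is an integer measure. By Corollary 1 and $\mathbb E\rho_{\mathcal Y}=0$,
$$
\mathbb EM_D(\rho_{\mathcal W}-\rho_{\mathcal Y})\le C_d\big(E_D(\rho_{\mathcal W})+2\,\mathrm{OPT}/q\big).
$$
Now apply the triangle inequality for $M_D$ to
$$
\rho_{\mathcal W}=\rho_{\mathcal W^*}+(\rho_{\mathcal Y}-\rho_{\mathcal W^*})+(\rho_{\mathcal W}-\rho_{\mathcal Y}),
$$
take expectations, and multiply by $q$. ∎

**Corollary 2.** Let $P$ be a probability measure on $\mathbb R^d$ with finite first moment. Suppose that $P_k$ minimizes $E(P_k-P)$ among the measures $\frac1k\sum_{c=1}^k\delta_{w_c}$ with $w_c\in\mathbb R^d$. Then its Wasserstein distance to $P$ satisfies
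$$
W_1(P_k,P)\le(2+4C_d)\inf_{w_1^*,\dots,w_k^*}W_1\Big(\frac1k\sum_c\delta_{w_c^*},\,P\Big).
$$

*Proof.* Given the points $w_c^*$, an optimal coupling splits $kP$ into $k$ probability measures, one for each $w_c^*$. Draw $Y_c$ from the $c$th of them, and repeat the proof of Theorem 2. ∎

**Corollary 3.** Let $D$ be admissible and $n$ even, and let $L$ be the cost of a minimum perfect matching of the data. Then
$$
L/C_d\le\min_sE_D\Big(\sum_is_i\delta_{x^i}\Big)\le2L,
$$
where $s$ ranges over the vectors in $\{\pm1\}^n$ with sum zero.

*Proof.* The lower bound follows from Corollary 1. For the upper bound, give the two ends of each matching edge opposite signs, independently at random. The expected energy is $2L$. ∎

For $k=n/2$, the measure in Corollary 3 is $2\rho_{\mathcal W}$. Hence the matching-based halving used in [14] attains the minimal energy in expectation, up to a factor $2C_d$, on every dataset.

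**Proposition 7.** The following statements hold already for $d=1$.

(a) Let $D$ be admissible, $k\ge3$ and $q\ge2$. If $|\gamma n/(2k)-1|>1/(k-2)$, then on some dataset $\mathrm{OPT}=0$, while every minimizer of (1) has positive cost.

(b) Let $D$ be admissible, $\gamma=2k/n$, $k\ge2$ and $q\ge3$. Then minimizers of (1) have no finite approximation ratio for $k$-medoids without the balance constraint.

(c) For $D(x,y)=1-e^{-|x-y|^2}$ and $\gamma=2k/n$, the ratio $\operatorname{cost}(\mathcal W)/\mathrm{OPT}$ of minimizers is unbounded, even for $n=9$ and $k=3$.

*Proof.* Place $n_1$ data points at $1$ and the others at $0$. If $m$ medoids lie at $1$, then, up to an additive constant, the objective of (1) is $2D(0,1)(m-m^*)^2$, where
$$
m^*=k/2-\gamma(n-2n_1)/4.
$$
For (a), take $n_1=q$. Only $m=1$ has zero balanced cost. But $|m^*-1|>1/2$, so one of the feasible values $0$ and $2$ is strictly better in (1).

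For (b), take $n_1=1$. Then $m^*=1/q<1/2$, so the point at $1$ is not selected, although the unbalanced optimum is zero.

For (c), fix $0<\epsilon<1/4$ and take the data
$$
s\cdot(-1,-1,-1,\ \epsilon,\epsilon,-2\epsilon,\ 1,1,1).
$$
As $s\to0$, we have $E_D(\rho_{\mathcal W})=2(\sum_{w\in\mathcal W}w)^2+O(s^4)$. The middle triple is the only one with sum zero, so it is the unique minimizer for small $s$. Its cost is $\gtrsim s^2$, while $\mathrm{OPT}\le9\epsilon^2s^2$. Now let $\epsilon\to0$. ∎

## VI. Discussion

The value $\gamma=2k/n$ was singled out in [1] because it makes two QUBO matrices agree. Theorem 2 and Proposition 7(a) give it a meaning in terms of clustering. It yields a guarantee on all datasets, and a relative deviation of more than $1/(k-2)$ destroys every such guarantee.

The choice of kernel also matters. The identity in [1] holds for all normalized kernels, but the clustering guarantee holds for the Laplacian kernel and fails for the Gaussian kernel.

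An exact ground state is not required. If a solver finds a selection whose energy $E_D(\rho_{\mathcal W})$ is within a factor $\alpha$ of the minimum, Theorem 2 gives the ratio $2+2(1+\alpha)C_d$. The assignments can then be recovered by a minimum-cost flow computation.

The results have limits. Our constant $C_d$ is large, and we have not determined its true dependence on $d$. Theorem 2 assumes that $k$ divides $n$, although Corollary 2 needs no such condition. Finally, the theorem concerns the quality of low-energy solutions and says nothing about the time needed to find them.

## VII. Conclusion

We have shown that the energy distance between two point sets controls their matching cost up to a constant that depends only on the dimension. As a consequence, the $n$-variable $k$-medoids QUBO, with the Euclidean distance or the Laplacian kernel, solves balanced $k$-medoids up to a constant factor on every dataset. For these metrics, density-based VQ therefore carries a distance-based guarantee.
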